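# In, Out, and Connected: One Fixed Clustering Connects a Probabilistic Graph as Well as Constant Reshuffling

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider probabilistic graphs in which the chance that two entities interact depends on whether they share a cluster. Earlier work chooses the clustering to maximize the expected amount of interaction. We ask how well a clustering can *connect* the entities, and in particular whether a fixed clustering can compete with constantly reshuffling them into $k$ random groups. It always can. There is a distribution over clusterings with at most $k$ clusters that is at least as good as reshuffling for every monotone connectivity measure at once, including reliability and influence spread. More generally, the network in which each pair spends a fraction $\theta$ of the time together can always be matched by a clustering if and only if $\theta=0$ or $1/\theta$ is an integer. A simple randomized algorithm achieves the guarantee up to an additive $\delta$ in time polynomial in $1/\delta$, whereas time polynomial in $\log(1/\delta)$ is impossible unless **NP** = **RP**. The results rest on a comparison inequality between independent percolation and the random clusters of an arbitrarily frustrated spin system.

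**KEYWORDS:** uncertain graphs, correlation clustering, network reliability, percolation, Swendsen–Wang dynamics

## 1 INTRODUCTION

The way people are grouped affects whom they interact with. Mandaglio, Tagarelli and Gullo [17] model this with two probabilistic graphs on the same edges. The graph $\mathcal G^+$ describes pairs placed in the same cluster, and $\mathcal G^-$ describes pairs placed apart. Each clustering $C$ then defines a distribution $\mathcal G_C$ over possible worlds. Their objective is the expected total interaction, which depends only on the mean of each edge and leads to correlation clustering.

Uncertain graphs are often studied for their connectivity, however, and here the possible worlds matter. A clustering with the greatest total interaction may leave some entities almost cut off. It also seems that any fixed clustering should lose something against changing the groups frequently, since a pair whose preference it violates stays at a disadvantage throughout. This work answers the following question.

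> *Can one fixed clustering always connect the entities as well as constant random reshuffling does?*

**Applications.** Both scenarios in [17] lead to this question. On a social platform, information bubbles concern how far an item can travel through successive interactions. In a collaborative system, one may rotate team membership so that knowledge reaches everybody. In this model, and provided team sizes are unconstrained, a suitable permanent assignment does at least as well as constant random rotation.

**Contributions.**

- For every $k$, we give an explicit distribution over clusterings with at most $k$ clusters that matches reshuffling into $k$ groups for all monotone connectivity measures (Theorem 1). Consequently, two rounds of interaction under one bipartition are as good as one round in which every pair is placed as it prefers. The factor two is optimal (Corollary 1).
- We determine exactly which blends of $\mathcal G^+$ and $\mathcal G^-$ a clustering can always match. The admissible weights on $\mathcal G^+$ are $1,\frac12,\frac13,\dots$ and $0$ (Theorem 2).
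- We obtain a percolation bound for Ising spin glasses that holds on every graph and for every choice of signs (Corollary 2).
- We give a fully polynomial algorithm with additive error (Theorem 3), and show that exponentially small error is **NP**-hard to achieve (Theorem 4).

The work is theoretical, and we report no experiments.

## 2 RELATED WORK

**Interaction and correlation clustering.** The problems in [17] are instances of correlation clustering [2]. Approximation algorithms are available for maximization on general graphs [19] and for minimization on complete graphs (see [8] for recent progress). A bandit version has also been studied [10]. These objectives are sums over pairs. Even an exact optimum for such a sum can be arbitrarily poor for connectivity (Example 1).

**Connectivity in uncertain graphs.** Reliability has been used to assess clusters in a given uncertain graph [3, 15], where the clustering does not affect the edge probabilities. In conditional reliability [13], the probabilities depend on external conditions, of which a limited number can be selected. Our constraint is of a different kind: the choices on all edges must come from one partition.

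**Highly connected $k$-partite subgraphs.** Extending observations of Erdős and Lovász, Bang-Jensen *et al.* [1] show that a maximum $k$-cut retains a $(k-1)/k$ fraction of every cut. Their proof cyclically shifts the labels on one side of a cut, an operation that we also use. The existence of such a partition is a limiting case of Theorem 1, with $\lambda^+=0$ and $\lambda^-\to\infty$ in the notation below.

**Random clusters of spin systems.** Our clustering and its possible world form an Edwards–Sokal coupling [5] of a spin system with its Fortuin–Kasteleyn (FK) bonds [6]. For ferromagnets, classical inequalities show that these bonds dominate independent percolation edge by edge [9]. This implies Lemma 1 when all link labels are zero.

With frustration, that is, cycles of incompatible preferences, comparison from above survives [18]. Edgewise comparison from below fails, because a frustrated cycle is never entirely open. The closest earlier result we know is due to De Santis and Gandolfi [4]. By a Peierls-type argument, they prove that FK bonds percolate on $\mathbb Z^d$ for all interactions bounded away from zero, once the bond parameter is large enough. For random signs one can also average over the signs, as is done for the complete graph in [16]. See [7] for recent work on FK percolation in spin glasses.

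We show that comparison from below survives at the level of *connected components*, on every graph, at every temperature, and for all signs. We have not found this statement in the literature.

**Markov chains that do not mix.** Our algorithm is the Swendsen–Wang dynamics [20], stopped at a random time. Obtaining guarantees from small entropy loss without mixing is the framework of Liu *et al.* [14], and Lemma 2 is an instance of their principle. The new part of the analysis is Lemma 3.

## 3 PROBLEM DEFINITION

Let $\mathcal G^+=(V,E,P^+)$ and $\mathcal G^-=(V,E,P^-)$ be interaction graphs as in [17], with $n=|V|$ and $m=|E|\ge1$. Each undirected edge $e$ has two distributions $p_e^+,p_e^-$ of nonnegative strengths. Under a clustering $C$, its strength is drawn from $p_e^+$ if its endpoints share a cluster and from $p_e^-$ otherwise. Different edges are independent. An edge is *present* if its strength is nonzero.

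It is convenient to use the *rates* $\lambda_e^\pm=-\ln p_e^\pm(0)\in[0,\infty]$. For a rate vector $\lambda$, let $W(\lambda)$ contain each edge $e$ independently with probability $1-e^{-\lambda_e}$. Rates add under unions of independent worlds, so $W(2\lambda)$ represents two rounds of interaction. We write $\lambda^C$ for the rate vector selected by $C$, and $\pi(W)$ for the partition of $V$ into the connected components of $(V,W)$.

**Definition 1 (Connectivity measure).** *A connectivity measure is a function $F$ from partitions of $V$ to $[0,1]$ that does not decrease when two blocks are merged. We write $\bar F(\lambda)=\mathbb E\,F(\pi(W(\lambda)))$.*

Examples of $\bar F$ are two-terminal reliability, all-terminal reliability, and the expected fraction of vertices in the largest component. Another is the normalized spread of a seed set in the independent cascade model [12] with symmetric edge probabilities.

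**Problem 1 (Max-Connectivity-Clustering).** *Given $\mathcal G^+$, $\mathcal G^-$ and a connectivity measure $F$, find a clustering $C$ that maximizes $\bar F(\lambda^C)$.*

If $F$ indicates that some block is not a singleton, then $\bar F(\lambda^C)=1-\exp(-\sum_e\lambda_e^C)$. Problem 1 thus contains correlation clustering and is **NP**-hard [2]. We compare clusterings with the following benchmark.

**Definition 2 (Blend).** *For $\theta\in[0,1]$, the $\theta$-blend has rates $\lambda^\theta=\theta\lambda^++(1-\theta)\lambda^-$, where $0\cdot\infty=0$. We call $\theta$* attainable *if, for all $\mathcal G^+$, $\mathcal G^-$ and $F$, some clustering $C$ satisfies $\bar F(\lambda^C)\ge\bar F(\lambda^\theta)$.*

The $1/k$-blend describes constant reshuffling. Divide a round into $r$ equal slots, and in each slot assign every vertex independently and uniformly to one of $k$ groups. As $r\to\infty$, the accumulated rates converge to $\lambda^{1/k}$.

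For a linear objective, every blend is matched either by a single cluster or by singletons. For connectivity, the obvious candidates fail.

**Example 1.** Take $\theta=1/2$, and let $F$ indicate that $s$ and $t$ are connected. Consider the path $s,v,t$ with $(\lambda^+,\lambda^-)=(1,0)$ on $sv$ and $(0,1)$ on $vt$. The blend has value $(1-e^{-1/2})^2\approx0.155$. A single cluster and singletons both have value $0$. A uniformly random bipartition has expected value $(1-e^{-1})^2/4\approx0.100$.

Next, consider a triangle with strengths in $\{0,1\}$, rates $(2\varepsilon,0)$ on $sv$ and $vt$, and rates $(0,\varepsilon)$ on $st$. A single cluster uniquely maximizes total interaction. Its value is at most $4\varepsilon^2$, while the blend has value at least $1-e^{-\varepsilon/2}$.

### 3.1 Matching constant reshuffling

Our proof contracts edges, so we work in a class of models that is closed under contraction.

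**Definition 3 (Link system).** *Fix $k\ge1$. A link system on $V$ is a finite multiset of links $\ell=(u,v,g)$, where $u\ne v$ and $g\in\mathbb Z_k$, with finite rates $\lambda_\ell\ge0$. The link is* active *under a labeling $\sigma\in\mathbb Z_k^V$ if $\sigma_v-\sigma_u=g$.*

Let $\mathrm{act}(\sigma)$ be the set of active links, and put

$$
H(\sigma)=\sum_{\ell\in\mathrm{act}(\sigma)}\lambda_\ell,\qquad Z=\sum_\sigma e^{H(\sigma)},\qquad \mu(\sigma)=\frac{e^{H(\sigma)}}{Z}.
$$

A *world of $\sigma$* is a random set $\omega$ that contains each active link independently with probability $1-e^{-\lambda_\ell}$, and no inactive link. Links in $\omega$ are *open*, and the others are *closed*. The *reference world* $\xi$ contains every link independently with probability $1-e^{-\lambda_\ell/k}$.

If $\sigma\sim\mu$, the pair $(\sigma,\omega)$ has law

$$
P_\mu(\sigma,\omega)=\frac1Z\,\mathbf 1[\omega\subseteq\mathrm{act}(\sigma)]\prod_{\ell\in\omega}(e^{\lambda_\ell}-1). \tag{1}
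$$

**Lemma 1.** *For every link system and every connectivity measure $F$,*

$$
\mathbb E_{P_\mu}F(\pi(\omega))\ \ge\ \mathbb E\,F(\pi(\xi)).
$$

*Proof.* Denote the two sides by $A$ and $B$. Both are smooth functions of the rates. We use induction on $|V|$, the case of one vertex being trivial. For a link $\ell$, define

$$
a_\ell=\mu(\ell\text{ is active}),\qquad A_\ell=\mathbb E_{P_\mu}\big[F(\pi(\omega\cup\{\ell\}))\mid \ell\text{ is active}\big],\qquad B_\ell=\mathbb E\,F(\pi(\xi\cup\{\ell\})).
$$

Note that $a_\ell>0$, and that $B_\ell\ge B$ by monotonicity.

*Contraction.* We claim that $A_\ell\ge B_\ell$. Conditioning on $\ell=(u,v,g)$ being active amounts to substituting $\sigma_v=\sigma_u+g$. A link between $v$ and a third vertex becomes a link at $u$, with the same rate and a shifted label. Links between $u$ and $v$ contribute a constant to $H$. They do not affect connectivity once $\ell$ is added, so they can be deleted. Hence $A_\ell$ and $B_\ell$ are the two sides of the lemma for a link system on $V\setminus\{v\}$, with the measure that adds $v$ to the block of $u$ and then applies $F$. The claim follows by induction.

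*Derivatives.* By (1),

$$
ZA=\sum_\sigma\ \sum_{\omega\subseteq\mathrm{act}(\sigma)}F(\pi(\omega))\prod_{j\in\omega}(e^{\lambda_j}-1).
$$

Differentiating in $\lambda_\ell$ keeps only the terms with $\ell\in\omega$, and replaces their factor $e^{\lambda_\ell}-1$ by $e^{\lambda_\ell}$. The latter is the combined weight of $\ell$ being open or closed, so $\partial_\ell(ZA)=Za_\ell A_\ell$. Also $\partial_\ell Z=Za_\ell$. Therefore $\partial_\ell A=a_\ell(A_\ell-A)$.

As a function of $\lambda_\ell$, the quantity $B_\ell$ is constant and $B_\ell-B$ is proportional to $e^{-\lambda_\ell/k}$. Thus $\partial_\ell B=(B_\ell-B)/k$. Subtracting,

$$
\partial_\ell(A-B)=a_\ell(A_\ell-B_\ell)+a_\ell(B-A)+\Big(a_\ell-\frac1k\Big)(B_\ell-B). \tag{2}
$$

*Choice of a link.* Under the uniform distribution $\mathcal U$ on labelings, each link is active with probability $1/k$. Since $H$ and $e^H$ have nonnegative covariance,

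$$
\sum_\ell\lambda_\ell a_\ell=\frac{\mathbb E_{\mathcal U}[He^H]}{\mathbb E_{\mathcal U}[e^H]}\ \ge\ \mathbb E_{\mathcal U}H=\frac1k\sum_\ell\lambda_\ell .
$$

So, unless all rates vanish, some link has $\lambda_\ell>0$ and $a_\ell\ge1/k$.

*Conclusion.* Suppose that $A<B$ at some rate vector $\lambda$. Take a minimizer of $A-B$ over the box $\prod_\ell[0,\lambda_\ell]$. It is not the origin, where $A=B$. At the minimizer, choose a link with positive rate and $a_\ell\ge1/k$. The first and third terms of (2) are nonnegative, and the second is positive. Slightly lowering this rate therefore lowers $A-B$ within the box, a contradiction. □

To apply the lemma to interaction graphs with finite rates, orient each edge $e=uv$ and replace it by the $k$ links $(u,v,g)$, $g\in\mathbb Z_k$. Give rate $\lambda_e^+$ to the link with $g=0$, and rate $\lambda_e^-$ to each of the others. We call this the *associated link system*, and we regard a labeling as a clustering with at most $k$ clusters.

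Exactly one link of each edge is active, so a world of $\sigma$ has the law of $W(\lambda^\sigma)$. The edges with at least one link in $\xi$ have the law of $W(\lambda^{1/k})$.

**Theorem 1.** *For all $\mathcal G^+,\mathcal G^-$ and every $k\ge1$, there is a distribution $\mu$ over clusterings with at most $k$ clusters such that, for every connectivity measure $F$,*

$$
\mathbb E_{C\sim\mu}\,\bar F(\lambda^C)\ \ge\ \bar F(\lambda^{1/k}).
$$

*For finite rates, one can take $\mu(\sigma)\propto\exp(\sum_e\lambda_e^\sigma)$ on $\mathbb Z_k^V$.*

*Proof.* For finite rates, apply Lemma 1 to the associated link system. Otherwise, cap the rates at $M$ and let $M\to\infty$ along a sequence on which $\mu$ converges. The inequality passes to the limit because $\bar F$ is a polynomial in the edge probabilities. □

**Corollary 1.** *For all $\mathcal G^+,\mathcal G^-$, there is a random clustering $C$ with at most two clusters such that, for every $F$,*

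$$
\mathbb E\,\bar F(2\lambda^C)\ \ge\ \bar F(\lambda^++\lambda^-)\ \ge\ \bar F(\max\{\lambda^+,\lambda^-\})\ \ge\ \max_{C'}\bar F(\lambda^{C'}).
$$

*In the comparison with $\bar F(\max\{\lambda^+,\lambda^-\})$, the factor $2$ cannot be lowered, even with any number of clusters.*

*Proof.* Apply Theorem 1 with $k=2$ to the doubled rates, and use the monotonicity of $\bar F$.

For optimality, take a triangle with rates $(\infty,0)$ on $ss'$, $(1,0)$ on $st$, and $(0,1)$ on $s't$. Under $\max\{\lambda^+,\lambda^-\}$, the vertices $s$ and $t$ are connected with probability $1-e^{-2}$. If $C$ keeps $s$ and $s'$ together, only one edge at $t$ has positive rate. If it separates them, only $st$ can have positive rate at $s$. In either case the connection probability under $c\lambda^C$ is at most $1-e^{-c}$. □

### 3.2 Attainable blends

One might expect to interpolate between consecutive values of $k$. This is impossible.

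**Theorem 2.** *A number $\theta\in[0,1]$ is attainable if and only if $\theta=0$ or $1/\theta$ is an integer.*

*Proof.* Singletons attain $\theta=0$, and Theorem 1 covers $\theta=1/k$. Suppose now that $1/(k+1)<\theta<1/k$ for some $k\ge1$. Put

$$
M=\frac1{1-\theta k},\qquad \gamma=\theta(k+1)-1\in(0,\theta).
$$

Take $V=\{v,u_0,\dots,u_k\}$ and a parameter $t>0$. Give each edge $u_iu_j$ the rates $(0,Mt)$, and each edge $vu_i$ the rates $(t,0)$. Let $d^\theta(x)$ and $d^C(x)$ be the total rate at a vertex $x$ under the blend and under a clustering $C$. Then

$$
d^\theta(v)=\theta(k+1)t,\qquad d^\theta(u_i)=\big((1-\theta)kM+\theta\big)t .
$$

If the $u_i$ lie in distinct clusters, then $d^C(v)\le t=d^\theta(v)-\gamma t$. Otherwise some $u_i$ shares its cluster with another $u_j$, and

$$
d^C(u_i)\le\big((k-1)M+1\big)t=d^\theta(u_i)-\theta t .
$$

Every clustering therefore has a vertex $x$ with $d^C(x)\le d^\theta(x)-\gamma t$.

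Consider the monotone function $F_0(\pi)=-\sum_x e^{d^\theta(x)}\,\mathbf 1[\{x\}\in\pi]$. A vertex of total rate $d$ is isolated with probability $e^{-d}$. So $F_0$ has expectation $-n$ under the blend, and at most $-e^{\gamma t}$ under any clustering. Choose $t>(\ln n)/\gamma$ and rescale $F_0$ affinely into $[0,1]$. □

**Connection with spin glasses.** Consider the Ising model with weights $\exp(\sum_{uv}J_{uv}s_us_v)$, where $s\in\{\pm1\}^V$ and the couplings are arbitrary reals. Its FK bonds are obtained by opening each edge with $J_{uv}s_us_v>0$ independently with probability $1-e^{-2|J_{uv}|}$.

**Corollary 2.** *(i) On every finite graph, the expectation of any connectivity measure under the FK bonds is at least its expectation under independent percolation with edge probabilities $1-e^{-|J_e|}$.*

*(ii) Let $G$ be an infinite, connected, locally finite graph with bond percolation threshold $p_c$. Suppose that $|J_e|=\beta$ for all $e$, and that $p=1-e^{-2\beta}$ exceeds $2p_c-p_c^2$. Then, for every choice of signs, every infinite-volume limit of FK measures with free boundary conditions has an infinite cluster with positive probability.*

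*Proof.* For (i), apply Lemma 1 with $k=2$ and one link of rate $2|J_e|$ per edge. Its label is $0$ if $J_e>0$ and $1$ otherwise.

For (ii), the hypothesis says that $1-e^{-\beta}>p_c$. Under independent percolation at this density, a fixed vertex $o$ lies in an infinite cluster with some probability $\alpha>0$. By (i), in every volume containing the ball of radius $r$ around $o$, the FK bonds join $o$ to distance $r$ with probability at least $\alpha$. This event depends on finitely many edges, so the bound passes to weak limits. Now let $r\to\infty$. □

On $\mathbb Z^2$ the condition is $p>3/4$. There is no percolation for $p<p_c$, so the condition locates the onset of FK percolation within a factor of two on every such graph. On the complete graph, part (i) gives a giant component for all signs once $|J|\ge c/n$ with $c>1$. This equals the threshold established for random signs in [16].

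## 4 ALGORITHMS

At large rates, the distribution $\mu$ concentrates on optimal solutions of correlation clustering with $k$ clusters, so we cannot expect to sample it efficiently. We show that approximate invariance under one simple move is enough for the guarantee, and that this invariance is easy to achieve.

### 4.1 An approximation algorithm

Fix $k\ge2$ and $\delta\in(0,1)$, and put

$$
\lambda_*=k\ln(3m/\delta),\qquad \Lambda=km\lambda_*,\qquad T=\big\lceil 648\,k^2n^6\Lambda^3/\delta^4\big\rceil .
$$

**Algorithm 1** Simulate-and-Shift

```
Input:  interaction graphs G+, G−; integer k ≥ 2; accuracy δ
Output: a clustering σ with at most k clusters
1: replace every rate larger than λ* by λ*
2: draw σ uniformly from Z_k^V, and τ uniformly from {0, ..., T−1}
3: repeat τ times
4:     sample a world W(λ^σ)
5:     for each connected component K of this world, independently,
6:         draw g uniformly from Z_k and add g to all labels in K
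7: return σ
```

Counting a random draw as one operation, the running time is $O(T(n+m))$. The algorithm is not given $F$.

**Theoretical basis.** In Lemmas 2 and 3 we consider a link system on $n$ vertices with at most $km$ links, each of rate at most $\lambda_*$. For a distribution $\nu$ on labelings, let $P_\nu$ be the law of $(\sigma,\omega)$, where $\sigma\sim\nu$ and $\omega$ is a world of $\sigma$. Let $Q_\nu$ be the law of $(\sigma',\omega)$, where $\sigma'$ results from shifting the components of $\omega$ as in Lines 5–6. Define

$$
\eta(\nu)=d_{\mathrm{TV}}(P_\nu,Q_\nu).
$$

Let $\nu_0$ be uniform, and let $\nu_{t+1}$ be the first marginal of $Q_{\nu_t}$.

**Lemma 2.** $\ \frac1T\sum_{t<T}\eta(\nu_t)\le\sqrt{\Lambda/(2T)}$.

*Proof.* If $\omega\subseteq\mathrm{act}(\sigma)$, the labelings under which all links of $\omega$ are active are exactly the componentwise shifts of $\sigma$. By (1), the conditional law of the labeling given $\omega$ is thus the same under $Q_{\nu_t}$ and $P_\mu$. Moreover, $Q_{\nu_t}$ and $P_{\nu_t}$ have the same $\omega$-marginal. The chain rule and data processing for relative entropy give

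$$
\begin{aligned}
\mathrm{KL}(\nu_t\|\mu)=\mathrm{KL}(P_{\nu_t}\|P_\mu)&=\mathrm{KL}(P_{\nu_t}\|Q_{\nu_t})+\mathrm{KL}(Q_{\nu_t}\|P_\mu)\\
&\ge\mathrm{KL}(P_{\nu_t}\|Q_{\nu_t})+\mathrm{KL}(\nu_{t+1}\|\mu).
\end{aligned}
$$

Also $\mathrm{KL}(\nu_0\|\mu)=\ln\mathbb E_{\mathcal U}e^H-\mathbb E_{\mathcal U}H\le\Lambda$. Summing over $t$ and using Pinsker's inequality yields $2\sum_{t<T}\eta(\nu_t)^2\le\Lambda$. The Cauchy–Schwarz inequality completes the proof. □

The next lemma is a stable version of Lemma 1. Its proof reveals the world a little at a time. While some cut has a small positive unrevealed rate, we can find a link across it that is active with probability at least about $1/k$. Once no such cut remains, the remaining connections occur with high probability.

We use the cut-counting bound of Karger and Stein [11]: *in a connected graph with $n'\ge2$ vertices, positive edge weights and minimum cut weight $c$, at most $(n')^i$ cuts have weight at most $ic/2$, for each integer $i\ge2$.*

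**Lemma 3.** *For every distribution $\nu$, every connectivity measure $F$, and every $L\ge2\ln(2n)$,*

$$
\mathbb E_{P_\nu}F(\pi(\omega))\ \ge\ \mathbb E\,F(\pi(\xi))-(\Lambda e^L+k)\,\eta(\nu)-2kn^3e^{-L}.
$$

*Proof.* Write $P$, $Q$ and $\eta$ for $P_\nu$, $Q_\nu$ and $\eta(\nu)$. Delete links of rate zero. Split every other link into $N$ parallel *pieces* with the same label and $1/N$ of its rate. A link is open when at least one of its pieces is, so the laws of $\pi(\omega)$ and $\pi(\xi)$ are unchanged. Given the open links, the states of the pieces are independent of the labeling under both $P$ and $Q$. Hence $\eta$ is unchanged too.

*Step 1: the exploration.* A *history* $h$ records the pieces revealed so far and whether they are open. The labeling is never revealed. The *blocks* of $h$ are the components formed by its revealed open pieces.

For a union $S$ of blocks, let $\partial_hS$ be the set of unrevealed pieces with exactly one endpoint in $S$. Let $R_h(S)$ be their total rate, and $X_h(S,\sigma)$ the total rate of those that are active under $\sigma$. Each of them is active under exactly one shift of $S$, so

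$$
\sum_{g\in\mathbb Z_k}X_h(S,\sigma+g\mathbf 1_S)=R_h(S). \tag{3}
$$

Call $S$ *light* if $0<R_h(S)\le kL$. If no light set exists, stop. Otherwise select a light set $S_h$, and reveal the piece of $\partial_hS_h$ that is most likely to be active under $P(\cdot\mid h)$. All choices follow a fixed deterministic rule. The conditional probability $a_h$ that this piece is active is at least the rate-weighted average:

$$
a_h\ \ge\ \mathbb E_P\big[X_h(S_h,\sigma)/R_h(S_h)\ \big|\ h\big]. \tag{4}
$$

The exploration is a function of $\omega$ and has at most $Nkm$ steps. Under $P$, given $\sigma$ and $h$, the unrevealed pieces are still independent, with the same probabilities as given $\sigma$ alone.

*Step 2: the selected piece is active often enough.* Fix $i$. Let $\mathcal H_i$ be the set of nonterminal histories of length $i$ with $a_h<1/k$. We claim that

$$
\sum_{h\in\mathcal H_i}P(h)\,(1/k-a_h)\ \le\ e^L\eta. \tag{5}
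$$

Define a function $\Psi(\sigma,\omega)$ as follows. If the exploration of $\omega$ passes through some $h\in\mathcal H_i$, and all pieces of $\partial_hS_h$ are closed, put

$$
\Psi=\Big(\frac1k-\frac XR\Big)e^{\min\{X,\,R/k\}},\qquad\text{where } X=X_h(S_h,\sigma),\ R=R_h(S_h).
$$

Otherwise put $\Psi=0$. Since $R/k\le L$, all values of $\Psi$ lie in an interval of length $e^L$. Hence $\mathbb E_P\Psi\le\mathbb E_Q\Psi+e^L\eta$.

In the first case of the definition, no open piece leaves $S_h$, so $S_h$ is a union of components of $\omega$. Under $Q$, given such an $\omega$, the law of $\sigma$ is invariant under shifts of $S_h$. By (3), the conditional mean of $X$ is $R/k$. Moreover $\Psi\le(1/k-X/R)e^{R/k}$ for every value of $X$. Therefore $\mathbb E_Q\Psi\le0$.

Under $P$, given $\sigma$ and $h\in\mathcal H_i$, all pieces of $\partial_hS_h$ are closed with probability $e^{-X}$. Thus

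$$
\mathbb E_P[\Psi\mid\sigma,h]=\Big(\frac1k-\frac XR\Big)e^{-(X-R/k)_+}\ \ge\ \frac1k-\frac XR .
$$

Together with (4), this proves (5).

*Step 3: comparison along the exploration.* Let $U(h)$ be the expectation of $F$ when the revealed pieces keep their states and the others are sampled as in $\xi$. Initially $U=\mathbb E\,F(\pi(\xi))$.

Suppose that the piece selected at $h$ has rate $\rho\le\lambda_*/N$. It is open with probability $b=1-e^{-\rho/k}$ in $\xi$, and with probability $b'=a_h(1-e^{-\rho})$ under $P(\cdot\mid h)$. The conditional expected change in $U$ is

$$
(b'-b)\big(U(h,\text{open})-U(h,\text{closed})\big).
$$

The second factor lies in $[0,1]$, and $b-b'\le\rho(1/k-a_h)+\rho^2/2$. So the expected change is at least $-\rho(1/k-a_h)_+-\rho^2/2$. Summing over the steps and using (5), the terminal history $h^*$ satisfies

$$
\mathbb E_PU(h^*)\ \ge\ \mathbb E\,F(\pi(\xi))-\Lambda e^L\eta-\frac{\Lambda\lambda_*}{2N}. \tag{6}
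$$

*Step 4: the terminal history.* Let $\Gamma$ be the multigraph whose vertices are the blocks of $h^*$ and whose edges are the unrevealed pieces, weighted by their rates. Let $\pi^*$ be the partition of $V$ given by the components of $\Gamma$. By monotonicity, $U(h^*)\le F(\pi^*)$. Writing $\mathcal B$ for the event $\pi(\omega)\ne\pi^*$, we obtain

$$
\mathbb E_PF(\pi(\omega))\ \ge\ \mathbb E_PU(h^*)-P(\mathcal B). \tag{7}
$$

Let $\mathcal E$ be the event that some component of $\Gamma$ has a cut, with side $S$, whose pieces are all closed and which satisfies $X_{h^*}(S,\sigma)\ge R_{h^*}(S)/k$.

The event $\mathcal B$ depends only on $\omega$. When it occurs, some component $S$ of $\omega$ is a proper part of a component of $\Gamma$. By (3), at least one of the $k$ shifts of $S$ makes $\mathcal E$ occur. Consequently,

$$
P(\mathcal B)=Q(\mathcal B)\le k\,Q(\mathcal E)\le k\big(P(\mathcal E)+\eta\big). \tag{8}
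$$

Under $P$, given $\sigma$ and $h^*$, a cut of weight $R$ witnesses $\mathcal E$ with probability at most $e^{-R/k}$. Since no light set remains, every cut of every component of $\Gamma$ has weight greater than $kL$. By the cut-counting bound, summed over the components, at most $n^{j+1}$ of these cuts have $jL/2<R/k\le(j+1)L/2$, for each $j\ge2$. As $ne^{-L/2}\le1/2$,

$$
P(\mathcal E)\le\sum_{j\ge2}n^{j+1}e^{-jL/2}\le2n^3e^{-L}.
$$

Combine this with (6)–(8), and let $N\to\infty$. □

**Approximation guarantees.** The exploration above occurs only in the analysis. The algorithm never computes its conditional probabilities.

**Theorem 3.** *Algorithm 1 runs in time polynomial in $n$, $k$ and $1/\delta$. Its output $C$ has at most $k$ clusters and satisfies, for every connectivity measure $F$,*

$$
\mathbb E\,\bar F(\lambda^C)\ \ge\ \bar F(\lambda^{1/k})-\delta .
$$

*Proof.* An edge affected by Line 1 still has rate at least $\lambda_*/k$ in the blend, so it is absent with probability at most $\delta/(3m)$. Capping therefore lowers $\bar F(\lambda^{1/k})$ by at most $\delta/3$. It cannot raise $\bar F(\lambda^C)$. It suffices to prove the bound with error $2\delta/3$ for the capped rates.

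In the associated link system, the output has law $\frac1T\sum_{t<T}\nu_t$. Apply Lemma 3 to each $\nu_t$ with $e^L=6kn^3/\delta$, and average. The term $2kn^3e^{-L}$ equals $\delta/3$. By Lemma 2 and $k\le\Lambda e^L$, the other error term is at most

$$
2\Lambda e^L\sqrt{\frac{\Lambda}{2T}}\ \le\ \frac{12kn^3\Lambda}{\delta}\cdot\frac{\delta^2}{36kn^3\Lambda}=\frac\delta3. \qquad\square
$$

### 4.2 Selecting one clustering

**Corollary 3.** *Let $F$ be computable in polynomial time. With probability at least $1-\zeta$, one can find a clustering $C$ with at most $k$ clusters and $\bar F(\lambda^C)\ge\bar F(\lambda^{1/k})-3\delta$, in time polynomial in $n$, $k$, $1/\delta$ and $\log(1/\zeta)$.*

*Proof.* Since $0\le\bar F\le1$, Theorem 3 implies that one run has value at least $\bar F(\lambda^{1/k})-2\delta$ with probability at least $\delta$. Perform $\lceil\delta^{-1}\ln(2/\zeta)\rceil$ independent runs. By Hoeffding's inequality, polynomially many sampled worlds estimate all their values within $\delta/2$, with probability at least $1-\zeta/2$. Return the clustering with the largest estimate. □

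With $k=2$ and doubled rates, this gives a bicriteria guarantee for Problem 1. Two rounds under the returned clustering achieve at least the one-round optimum minus $3\delta$.

### 4.3 Limits on accuracy

An efficient algorithm that serves all measures at once must have some additive error, even if it may use any number of clusters.

**Theorem 4** (proof in *Appendix A*). *Unless* **NP** = **RP**, *no randomized algorithm running in time polynomial in the input size and $\log(1/\delta)$ outputs, on every input, a random clustering $C$ with $\mathbb E\,\bar F(\lambda^C)\ge\bar F(\lambda^{1/2})-\delta$ for all connectivity measures $F$.*

## 5 CONCLUSIONS

When interactions depend on cluster membership, constant random reshuffling into $k$ groups offers no connectivity advantage over a well-chosen fixed clustering with at most $k$ clusters. Such a clustering can be found in polynomial time up to a small additive error. Apart from keeping everybody separate, these are the only blends that a clustering can always match.

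Two questions remain open. Our bound on the number of iterations is large, and we do not know how far it can be reduced. We also do not control cluster sizes, and it would be useful to know what can be guaranteed when the clusters must be balanced.

## A PROOF OF THEOREM 4

We use such an algorithm to find a maximum cut of a simple graph $(U,D)$ with probability at least $1/2$. Let $s=|U|\ge2$.

**Construction.** Create two vertices $u_0,u_1$ for each $u\in U$, and the following weighted edges:

- for each $u$, an *out-edge* $u_0u_1$ of weight $2s^2$;
- for each pair $u\ne v$ and all $i,j\in\{0,1\}$, an *in-edge* $u_iv_j$ of weight $s+\mathbf 1[uv\in D\text{ and }i\ne j]$.

An in-edge is *satisfied* when its endpoints share a cluster, and an out-edge when they do not. Put $r=2s+2$. An edge of weight $w$ is absent with probability $4^{-rw}$ when satisfied, and with probability $1$ otherwise. Let $\delta=2^{-rw_{\rm tot}}$, where $w_{\rm tot}=O(s^3)$ is the total weight. Both the input size and $\log(1/\delta)$ are polynomial in $s$.

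**Every cut is half satisfied.** For a vertex set $S$, let $w(S)$ be the weight of the edges leaving $S$, and $w_C(S)$ the weight of those satisfied by $C$. Apply the guarantee to the measure indicating that some block meets both $S$ and its complement. This gives

$$
\mathbb E\,4^{-rw_C(S)}\le2^{-rw(S)}+\delta\le2\cdot2^{-rw(S)}.
$$

By Markov's inequality, $2w_C(S)\le w(S)-1$ has probability at most $2^{1-r}$. There are $4^s$ sets $S$. So, with probability at least $1/2$,

$$
2w_C(S)\ge w(S)\qquad\text{for all }S. \tag{9}
$$

Assume (9) from now on.

**There are exactly two clusters.** The in-edges at $u_0$ weigh at most $2(s-1)(s+1)<2s^2$ in total. Hence (9) for $S=\{u_0\}$ forces $C(u_0)\ne C(u_1)$.

The number of satisfied edges between $\{u_0,u_1\}$ and $\{v_0,v_1\}$ is then the number of clusters that meet both pairs, which is at most two. Suppose that it is at most one for some $u\ne v$. For $S=\{u_0,u_1\}$, since $\deg(u)<s$,

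$$
2w_C(S)\le4s(s-1)-2s+4\deg(u)<4s(s-1)+2\deg(u)=w(S).
$$

This contradicts (9). Thus all pairs occupy the same two clusters.

**The resulting cut is maximum.** Bipartition $U$ according to $x_u=C(u_0)$. For $Y\subseteq U$, take $S=\{u_0,u_1:u\in Y\}$. A pair $u\in Y$, $v\notin Y$ contributes $0$ to $2w_C(S)-w(S)$ if $uv\notin D$. If $uv\in D$, it contributes $2$ when $x_u\ne x_v$ and $-2$ otherwise.

By (9), at least half of the edges of $D$ leaving $Y$ are already cut by $x$. Switching the sides of all vertices in $Y$ therefore cannot enlarge the cut. Every bipartition arises by such a switch, so $x$ is a maximum cut. □
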